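# The Complexity of Cluster Ranking: Two Clusters Are Easy, Three Are $\Sigma_3^p$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the $k$ maximal clusters of highest integrated cohesion in a weighted network. Bar-Yossef, Guy, Lempel, Maarek, and Soroka posed this problem and conjectured that it is NP-hard. Under their standard maximality criterion, we determine its complexity for every fixed $k$. The top two clusters can be found in polynomial time. For $k\ge3$, the decision version is complete for $\Sigma_3^p$, the third level of the polynomial hierarchy, even with only two distinct edge weights.

We then consider algorithms that may return weaker maximal clusters. For $k=3$, a factor of $n$ is achievable on $n$-node networks. Unless the hierarchy collapses, $n^{1-\epsilon}$ is not, and for $k\ge4$ no polynomial factor is. These lower bounds hold even if sparsest separators, strengths, and maximality tests are supplied by an oracle.

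Finally, we show that testing a single cluster for maximality is $\Pi_2^p$-complete, even in unweighted networks with polynomially many maximal clusters.

## 1 Introduction

**The top $k$ clusters.** In the cluster ranking framework of Bar-Yossef *et al.* [1], a network is summarized by its maximal clusters, sorted by integrated cohesion. Their algorithm, C-Rank, generates candidates by recursively splitting along sparse vertex separators, and then filters them heuristically. The candidate list may be exponentially long, although a user will look only at the first few results. They therefore ask whether the top $k$ clusters can be found directly. They conjecture that this is NP-hard, and suggest that finding $k$ reasonably good clusters might be feasible.

We prove the conjecture, and show that the problem lies two levels above NP. For fixed $k$, the picture is as follows. The negative entries in the last column assume that the polynomial hierarchy does not collapse, and concern algorithms whose outputs must be maximal clusters.

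| | Exact problem | Approximation |
|---|---|---|
| $k\le2$ | polynomial time | exact |
| $k=3$ | $\Sigma_3^p$-complete | factor $n$, but not $n^{1-\epsilon}$ |
| $k\ge4$ | $\Sigma_3^p$-complete | no factor $2^{\mathrm{poly}(n)}$ (weights in binary) |

The problem is defined in Section 3, and the positive results are proved in Section 4.

**The source of hardness.** Finding a sparsest separator is NP-hard, so one might hope that a good separator routine is all that cluster ranking needs. The maximality criterion, however, quantifies over all supersets of a cluster and asks about the sparsest separators of each. We show that these two quantifiers, together with the choice of the cluster, can simulate an arbitrary $\exists\forall\exists$ formula. Our tool is a padding operation that turns sparsest separators into extremal bicliques. It is developed in Section 5 and applied in Section 6.

**Limits on recall.** The networks we build contain many maximal cliques, which would normally fill the top of the ranking. A second edge weight pushes these down and leaves only two easy clusters ahead of the hard ones. As a consequence, unless the hierarchy collapses, the best recall among the top $k\ge3$ clusters of a weighted network that can be guaranteed in polynomial time is exactly $2/k$, however poor the precision is allowed to be. These results appear in Section 7.

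**Limits on precision.** With exact separators, C-Rank has recall 1 on unweighted networks [1, Lemma 11]. Unless the hierarchy collapses, no algorithm achieves both recall 1 and precision 1 on such networks in time polynomial in the input and output, even with a separator oracle. This is proved in Section 8.

## 2 Related work

The closest work is [1]. The hardness noted there, based on Bui and Jones [3], concerns evaluating the cohesion of a given network. We know of no earlier proof of hardness for the top $k$ problem or for maximality testing.

Other notions of community have their own lower bounds. Dondi *et al.* [4] prove that the top-$k$ overlapping densest subgraphs problem is NP-hard for $k=3$. Their objective couples the $k$ subgraphs, whereas here each cluster is scored separately. Friggeri and Fleury [5] prove NP-hardness for a triangle-based measure that is also called cohesion. Rubinstein [10] gives quasi-polynomial lower bounds for detecting $(\alpha,\beta)$-communities under the Exponential Time Hypothesis.

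Problems complete for higher levels of the hierarchy are collected by Schaefer and Umans [11]. Grüne and Wulf [6] obtain many more, in settings where alternating decisions are part of the problem statement.

Our reduction borrows four ideas: Karp's encoding of satisfiability by cliques [7]; the encoding of a universal player by choices from groups, as in the min-max clique problem of Ko and Lin [9]; the vertex–edge non-incidence reduction from cliques to bicliques [8]; and the use of outside nodes to constrain maximal independent sets, as in [2]. The new work lies in making a single cluster withstand all of its supersets exactly when a formula is true, and in lifting that cluster to rank three.

## 3 The top $k$ problem

Networks are undirected and have $n\ge3$ nodes. Edges, including any self loops, have positive rational weights written in binary. For $T\ge0$, the unweighted network $G^T$ consists of the edges of weight greater than $T$. A *cluster* is a nonempty set of nodes, identified with the sub-network it induces. We recall the definitions of [1].

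A *separation* of an unweighted network is a partition $(S,A,B)$ of its nodes in which $A$ and $B$ are nonempty and no edge joins them. The set $S$ is its *separator*, and its *sparsity* is $|S|/(|S|+\min\{|A|,|B|\})$. A separator is *sparsest* if it belongs to a separation of minimum sparsity.

**Definition 1 (Strength).** The *cohesion* of an unweighted non-clique is the minimum sparsity of its separations. A clique has cohesion 1, except that a singleton without a self loop has cohesion 0. The *strength*, or integrated cohesion, of a cluster $C$ is
$$\mu(C)=\int_0^\infty \mathrm{cohesion}(C^T)\,dT.$$

A disconnected cluster has cohesion 0. A connected cluster with at least two nodes has cohesion at least $1/n$.

**Definition 2 (Maximality).** Let $C\subsetneq D$ be clusters in an unweighted network. A separator $S$ of $D$ *cuts* $C$ if $C$ meets at least two components of $D\setminus S$. The cluster $D$ *subsumes* $C$ if $D$ is a clique or some sparsest separator of $D$ cuts $C$. A cluster is *maximal* if nothing subsumes it. A cluster of a weighted network $G$ is maximal if it is maximal in some $G^T$.

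Our term "cuts" abbreviates the condition, in [1], that the cover associated with $S$ induces a non-trivial cover of $C$.

**Lemma 3 ([1, Lemma 9]).** *In an unweighted network, every connected component and every maximal clique is a maximal cluster.*

Let $\sigma_k(G)$ be the strength of the $k$-th strongest maximal cluster, or 0 if there are fewer than $k$.

> **The problem Top-$k$**
>
> **Input:** *A weighted network $G$ and a rational $\theta>0$.*
>
> **Question:** *Is $\sigma_k(G)\ge\theta$?*

A *$\rho$-approximation* returns $k$ distinct maximal clusters, each of strength at least $\sigma_k(G)/\rho$, whenever $G$ has at least $k$ maximal clusters.

**Proposition 4.** *Maximality testing is in $\Pi_2^p$. For every fixed $k$, Top-$k$ is in $\Sigma_3^p$.*

*Proof.* A cluster $C$ is maximal in $G^T$ if and only if every $D\supsetneq C$ is a non-clique and, for every separation of $D$ whose separator cuts $C$, there is a strictly sparser separation of $D$. This is a $\Pi_2^p$ condition. It suffices to try $T=0$ and the edge weights, and $\Pi_2^p$ is closed under polynomially long disjunctions. Strengths are computable with an NP oracle. Hence we can guess $k$ clusters and verify them with a $\Sigma_2^p$ oracle. □

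## 4 Finding the top two clusters

We first show that the top two clusters can be found without computing any separators.

**Lemma 5.** *In an unweighted network, a disconnected cluster $C$ other than the whole network is not maximal.*

*Proof.* Take $w\notin C$ and let $D=C\cup\{w\}$. The separator $\{w\}$ cuts $C$ and has sparsity at most $1/2$. A separator $S$ that does not cut $C$ must leave exactly the two components $\{w\}$ and $C\setminus S$. Since $C$ is disconnected, $S\ne\emptyset$, so its sparsity is $|S|/(|S|+1)\ge1/2$. Thus some sparsest separator cuts $C$. □

For an edge weight $\lambda$, let $G_\lambda$ consist of the edges of weight at least $\lambda$. It equals $G^T$ for $T$ slightly below $\lambda$. We build a pool of clusters, each with a *value*:

1. Insert every singleton, with its strength as its value.
2. For each $\lambda$, insert three maximal cliques of $G_\lambda$ with at least two nodes (or all of them, if there are fewer), with value $\lambda$.
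3. For each $\lambda$, insert every component of $G_\lambda$ with at least two nodes, with value $\lambda/n$.
4. Keep the highest value of each cluster, and sort the pool by decreasing value.

This takes polynomial time, because maximal cliques can be listed with polynomial delay [13].

**Theorem 6.** *The first two clusters of the pool are maximal and have strengths $\sigma_1(G)$ and $\sigma_2(G)$. The first three form an $n$-approximation for $k=3$.*

*Proof.* All pool members are maximal by Lemma 3, singletons being components at high thresholds. No value exceeds the corresponding strength. It therefore suffices to find $k$ members of value at least $\sigma_k$ when $k\le2$, and three of value at least $\sigma_3/n$ when $k=3$.

If $\sigma_k=0$, singletons suffice. Otherwise, fix $k$ maximal clusters of strength at least $\sigma_k$. The singletons among them are in the pool with sufficient value. Let $C$ be any other one, and let $\lambda$ be the largest weight for which $C$ is connected in $G_\lambda$. Then $C^T$ is disconnected for $T\ge\lambda$, so $\lambda\ge\mu(C)\ge\sigma_k$.

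Suppose $C$ is not a clique of $G_\lambda$. Then its component is not a clique, and contains at least two maximal cliques. The pool thus holds two cliques of $G_\lambda$ of value at least $\lambda$, and also this component, of value at least $\lambda/n$. In this case we are done.

Suppose $C$ is a clique of $G_\lambda$, and let $C$ be maximal in $G^T$. If $T<\lambda$, it is a maximal clique of $G^T$. If $T\ge\lambda$, it is the whole network, by Lemma 5. Either way it is a maximal clique of $G_\lambda$. So step 2 gives value $\lambda$ either to three cliques, in which case we are done, or to $C$ itself.

If we are not done through any one of the $k$ clusters, then all $k$ are in the pool with value at least $\sigma_k$. □

## 5 Maximality in padded networks

We now introduce networks in which maximality has a convenient description.

A *biclique* of a simple graph $H$ is an unordered pair $(A,B)$ of disjoint nonempty node sets such that every node of $A$ is adjacent to every node of $B$. Edges inside the sides are allowed. Its *score* is
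$$\big(\min\{|A|,|B|\},\ |A|+|B|\big).$$
Scores are compared lexicographically, and a biclique of highest score is called *best*. A biclique with a side of size one is a *star*. If $H$ has a 4-cycle, induced or not, then no star is best.

**Definition 7 (Padding).** Let $H$ have node set $X$ and a vertex cover of size at most $\tau$, where $\tau\ge1$. The unweighted network $\mathrm{Pad}(H)$ has node set $X\cup Z$, where $Z$ consists of $\tau|X|$ new nodes. Two distinct nodes are joined unless they are adjacent in $H$.

A biclique $(A,B)$ of $H$ *cuts* $C\subseteq X$ if $C$ meets at least two components of the sub-network of $\mathrm{Pad}(H)$ induced on $A\cup B$. This is certainly so if $C$ meets both sides. We call $C\subseteq X$ *admissible* if, for every $D$ with $C\subsetneq D\subseteq X$, the graph $H[D]$ has an edge and none of its best bicliques cuts $C$.

**Example.** Let $H$ consist of an edge $uv$ and a disjoint path $a,w,b$. The set $\{u,v,a,b\}$ is admissible, because the star at $w$ outscores the edge $uv$. If $b$ is deleted from $H$, the two tie, and $\{u,v,a\}$ is not admissible.

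**Lemma 8.** *The maximal clusters of $\mathrm{Pad}(H)$ are exactly the sets $Z\cup C$ with $C$ admissible.*

*Proof.* Suppose a cluster $J$ omits some $\zeta\in Z$. Either $J\cup\{\zeta\}$ is a clique, or each of its separators contains $\zeta$ and therefore cuts $J$. So all maximal clusters contain $Z$.

For $D\subseteq X$, the set $Z\cup D$ is a clique exactly when $H[D]$ has no edge. Its separations $(S,A,B)$ correspond to the bicliques $(A,B)$ of $H[D]$. It remains to check that the sparsest separations correspond to the best bicliques.

Sparsity increases with $|S|/a$, where $a=\min\{|A|,|B|\}$. A vertex cover contains a whole side of every biclique, so $a\le\tau$. For two separations with $a>a'$, this gives
$$\frac{|S|}{a}<\frac{|Z|+|X|}{a}\le\frac{|Z|}{a-1}\le\frac{|S'|}{a'}.$$
When $a=a'$, the separation with larger $|A|+|B|$ is the sparser. □

From now on, "neighbor" and "degree" refer to $H$. Adding one node at a time already constrains admissible sets considerably.

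**Lemma 9.** *Let $C\subsetneq X$ be admissible, and let $\Delta$ be the maximum degree of $H[C]$, or 0 if $C$ is empty. Then $H[C]$ has no 4-cycle, and $C$ consists of exactly those nodes that have at most $\Delta$ neighbors in $C$.*

*Proof.* Let $w\in X\setminus C$ have $d$ neighbors in $C$. The graph $H[C\cup\{w\}]$ has a best biclique, and $C$ does not meet both of its sides. So one side is $\{w\}$, we have $d\ge1$, and the score is $(1,d+1)$. Every biclique of $H[C]$ cuts $C$, and so has strictly lower score. Hence $H[C]$ has no 4-cycle and $d>\Delta$. □

## 6 Encoding three quantifiers

We reduce from deciding the truth of
$$\Phi=\exists x\,\forall y\,\exists z\ \varphi(x,y,z),$$
where $\varphi$ is a CNF formula with three distinct variables in each clause. This problem is $\Sigma_3^p$-complete, and it is $\Pi_2^p$-complete when there are no $x$-variables [12, 14]. Let $r$ be the number of $x$-variables. An assignment $x$ is *winning* if $\forall y\,\exists z\,\varphi(x,y,z)$ holds.

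### 6.1 The construction

**A clique instance.** The vertices of an auxiliary graph $\Gamma$ are divided into parts:

- for each clause, three vertices labelled by its literals;
- for each variable $y_i$, two vertices labelled $y_i$ and $\neg y_i$;
- $h$ further parts, each a single unlabelled vertex. One of these vertices is called $o$.

Vertices in different parts are adjacent unless their labels are complementary. Let $\kappa$ be the number of parts, $\nu$ the number of vertices, and $t=\binom{\kappa}{2}$. Since $\nu-\kappa$ does not depend on $h$, we may take $h=(\nu-\kappa)+2r+3$. Then $t\ge h\ge3$, and
$$f:=t-(\nu-\kappa)-2r\ge2.$$

We partition the edges of $\Gamma$ into *groups*, numbered $1,\dots,g$. For each $y_i$, the two edges from $o$ to its part form a group. Every other edge is a group by itself. Each pair of parts contributes at least one group, so $g\ge t$.

An assignment $y$ determines a set $P_y$ with one edge from each group: in the group of $y_i$, take the edge to the true literal. Every choice of one edge per group arises in this way.

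**Lemma 10.** *Given $x$ and $y$, the formula $\varphi(x,y,\cdot)$ is satisfiable if and only if $\Gamma$ has a $\kappa$-clique whose edges lie in $P_y$ and whose labels include no false $x$-literal.*

*Proof.* Given a satisfying assignment, take the unlabelled vertices and one true literal from every other part. Conversely, such a clique meets every part. It contains $o$, so its vertices in the $y$-parts agree with $y$. Its clause literals are then consistent with each other, with $y$, and with $x$, and so extend to a satisfying assignment. □

**The graph $H$.** Let $m\ge2$ be a parameter. The node set $X$ is the disjoint union of:

- a set $P$ with one node per edge of $\Gamma$;
- a set $Q$ of $g$ nodes, with a subset $Q_1$ of size $g+1-t$;
- a set $Y$, made up of $R=\{d_1,\dots,d_{g+2}\}$, a copy $W$ of the vertex set of $\Gamma$, a set $F$ of $f$ nodes, and a two-node *block* $\Lambda_\ell$ for each of the $2r$ literals $\ell$ over $x$;
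- nodes $u_1,v_1,\dots,u_4,v_4$, and sixteen *guards*;
- two more blocks $M$ and $M'$, of sizes $m$ and 2.

The blocks $\Lambda_\ell$ and $\Lambda_{\neg\ell}$ are called *opposite*, and so are $M$ and $M'$. The edges of $H$ are the following.

1. Each $u_i$ is adjacent to $v_i$. All of $P\cup\{u_1\}$ is adjacent to all of $Q\cup\{v_1\}$.
2. For each way of picking one end of each edge $u_iv_i$, one guard is adjacent to the four picked nodes.
3. A node $p\in P$ of group $i$ is adjacent to all of $Y$ except $d_i$, the two ends of $p$ in $W$, and the blocks $\Lambda_\ell$ for which $\neg\ell$ labels an end of $p$.
4. All of $Q$ is adjacent to all of $R$. All of $Q_1$ is adjacent to all of $Y$.
5. Opposite blocks are completely joined.

Let $U$ consist of all nodes other than $P$, $Q$, and the guards. An *assignment set* consists of the nodes of $U$ outside the blocks, together with one block from each opposite pair. It encodes the assignment $x$ that makes $\ell$ true when $\Lambda_\ell$ is chosen. The only edges inside an assignment set are the four edges $u_iv_i$.

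The three quantifiers will act as follows. The cluster chooses $x$. A superset chooses $y$, by growing the edge $u_1v_1$ into a large biclique that cuts the cluster. A satisfying $z$ rescues the cluster, by supplying a biclique with one more node.

### 6.2 Analysis

**Lemma 11.** *Every admissible set $C\subseteq U$ is an assignment set.*

*Proof.* We apply Lemma 9. If $\Delta=0$, then $C$ omits an end of each $u_iv_i$. Some guard then has no neighbor in $C$ and must belong to $C$, a contradiction. So $\Delta\ge1$. The nodes of $U$ outside the blocks have degree at most one in $H[U]$, so they all belong to $C$.

The nodes of a block have the same neighbors in $C$, so each block is contained in $C$ or disjoint from it. Two opposite blocks cannot both be in $C$, since they contain a 4-cycle. They cannot both be omitted, since their nodes would then have no neighbors in $C$. □

The next lemma shows that only one kind of biclique can threaten an assignment set.

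**Lemma 12.** *Let $C$ be an assignment set and $C\subsetneq D\subseteq X$. A best biclique of $H[D]$ that cuts $C$ has the form $(P'\cup\{u_1\},\,Q'\cup\{v_1\})$, with nonempty $P'\subseteq P$ and $Q'\subseteq Q$.*

*Proof.* Let $(A,B)$ be such a biclique. Nodes in different components of $\mathrm{Pad}(H)[A\cup B]$ are adjacent in $H$, so $A\cup B$ contains some pair $u_i,v_i$. These two nodes have no common neighbor, so they lie on opposite sides, say $u_i\in A$ and $v_i\in B$.

Suppose both sides have further nodes. Those in $A$ are guards or lie in $P$, and those in $B$ are guards or lie in $Q$. A guard has no neighbor among $P$, $Q$, and the guards. Hence no guard occurs, $i=1$, and the biclique has the stated form.

Otherwise the biclique is a star centered at $s\in\{u_i,v_i\}$. As it is best, $H[D]$ has no 4-cycle. Exactly one leaf lies in $C$. At most one leaf lies in $P\cup Q$, because any two such nodes have two common neighbors in $R$. At most two leaves are guards, because among three guards, two share a neighbor other than $s$. We find a larger star in each case:

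- If a leaf lies in $P\cup Q$, there are at most four leaves, while that leaf has at least $g+2\ge5$ neighbors in $C$.
- Otherwise, if a leaf is a guard, there are at most three leaves, while the guard has four neighbors in $C$.
- Otherwise there is just one leaf, while every node of $D\setminus C$ has at least two neighbors in $C$.

So the star is not best, a contradiction. □

**Lemma 13.** *An assignment set $C$ is admissible if and only if its assignment $x$ is winning.*

*Proof.* We begin with a count. Let $J$ be a nonempty subset of some $P_y$. Suppose its edges cover $\kappa_J$ vertices of $\Gamma$, and that $r_J$ distinct false $x$-literals label these vertices. The number of common neighbors of $J$ in $C\cap Y$ is
$$(g+2-|J|)+(\nu-\kappa_J)+f+2(r-r_J),$$
where the four terms come from $R$, $W$, $F$, and the blocks. By the choice of $f$, this equals
$$g+2-(|J|-t)-(\kappa_J-\kappa)-2r_J. \tag{1}$$

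*Suppose $x$ is winning.* Let $D\supsetneq C$. The graph $H[D]$ has an edge. By Lemma 12, it suffices to outscore every biclique $(P'\cup\{u_1\},Q'\cup\{v_1\})$ of $H[D]$ with $P'$ and $Q'$ nonempty.

If $|P'|>|Q'|$, use $(P',\,Q'\cup\{v_1\}\cup F)$. If $|Q'|>|P'|$, use $(Q',\,P'\cup\{u_1\}\cup R)$. In both cases the first coordinate of the score does not decrease and the second increases.

We may thus assume $|P'|=|Q'|=j\le g$. The score to beat is $(j+1,2j+2)$, and there are three cases.

- If $j<g$, take $p\in P'$, of group $i$. The biclique $(Q'\cup\{p\},\,R\setminus\{d_i\})$ has the higher score $(j+1,\,j+g+2)$.
- If $j=g$ and $P'$ contains two nodes $p,p'$ of one group $i$, then $(Q\cup\{p,p'\},\,R\setminus\{d_i\})$ has score $(g+1,2g+3)$.
- Otherwise $Q'=Q$ and $P'=P_y$ for some $y$. Let $J\subseteq P_y$ be the edge set of a clique given by Lemma 10. The set $Q_1\cup J$ has $g+1$ nodes, and by (1) it has $g+2$ common neighbors in $C$. This again gives score $(g+1,2g+3)$.

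Hence $C$ is admissible.

*Suppose $x$ is not winning.* Choose $y$ for which $\varphi(x,y,\cdot)$ is unsatisfiable, and let $D=C\cup P_y\cup Q$. The biclique $(P_y\cup\{u_1\},Q\cup\{v_1\})$ cuts $C$ and has score $(g+1,2g+2)$.

Assume that $C$ is admissible. A best biclique $(A,B)$ of $H[D]$ then has a higher score, so
$$|A|,|B|\ge g+1,\qquad |A|+|B|\ge2g+3. \tag{2}$$
It does not cut $C$, so one side, say $A$, lies in $P_y\cup Q$. Since $|A|>g$, this side meets both $P_y$ and $Q$. It follows that $B\subseteq C\cap Y$. Put $J=A\cap P_y$.

If $A$ meets $Q\setminus Q_1$, then $B\subseteq R$. Thus $|B|\le g+2-|J|$ and $|A|\le g+|J|$, contradicting (2).

So $A\subseteq Q_1\cup J$, and $|A|\le g+1+(|J|-t)$. By (2), $|J|\ge t$, which forces $\kappa_J\ge\kappa$. Bounding $|B|$ by (1), we obtain
$$|A|+|B|\le 2g+3-(\kappa_J-\kappa)-2r_J.$$
Now (2) gives $\kappa_J=\kappa$ and $r_J=0$. Therefore $J$ consists of at least $\binom\kappa2$ edges on $\kappa$ vertices, and forms a clique as in Lemma 10. This contradicts the choice of $y$. □

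## 7 Lower bounds for weighted networks

### 7.1 Setting the weights

Let $N=|X\setminus M|$, which does not depend on $m$. The set $X\setminus M$ is a vertex cover of $H$, so we pad with $\tau=N$. The padded network has $n=(N+1)(N+m)$ nodes. A *winning cluster* is a set $Z\cup C$, where $C$ is an assignment set whose assignment is winning.

Let $U_1$ consist of $u_1,\dots,u_4$, the block $M$, and the blocks of the positive literals. Let $U_2=U\setminus U_1$. Both sets are independent in $H$. Fix $\zeta\in Z$, and put
$$K_1=U_1\cup\{\zeta\},\qquad K_2=U_2\cup Z.$$
These are cliques of $\mathrm{Pad}(H)$ that share only $\zeta$. For a positive integer $L$, we obtain $G$ from $\mathrm{Pad}(H)$ by giving weight $L+1$ to the edges inside $K_1$ or inside $K_2$, and weight 1 to all other edges.

**Lemma 14.** *The clusters $K_1$, $K_2$, $K_1\cup K_2$, and all winning clusters are maximal in $G$. Every other maximal cluster has strength at most 1. Moreover,*
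$$\mu(K_1)=\mu(K_2)=L+1,\qquad L/n\le\mu(K_1\cup K_2)\le1+L/m,$$
*and a winning cluster that contains $M'$ has strength at least $L/N$.*

*Proof.* The first three clusters are maximal in $G^1$ by Lemma 3. Winning clusters are maximal in $G^0$ by Lemmas 8 and 13. Every cluster $J$ satisfies
$$\mu(J)=\mathrm{cohesion}(J^0)+L\cdot\mathrm{cohesion}(J^1).$$

Suppose $\zeta\in J\subseteq K_1\cup K_2$ and $J$ lies in neither clique. Every separation of $J^1$ has $\zeta$ in its separator, one side in $K_1$, and the other in $K_2$. So $\{\zeta\}$ is a sparsest separator, and
$$\mathrm{cohesion}(J^1)=\frac1{\min\{|J\cap K_1|,|J\cap K_2|\}}.$$
Both cliques have at least $m$ nodes, whereas a winning cluster containing $M'$ has at most $N$ nodes in $K_1$. The bounds on strength follow.

Now let $J$ be maximal with $\mu(J)>1$. Then $J^1$ is connected and has at least two nodes, so $J\subseteq K_1\cup K_2$. By Lemma 5, $J$ is not maximal at any threshold $T\ge L+1$. If it is maximal in $G^0$, then it is a winning cluster, by Lemmas 8, 11, and 13.

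Otherwise $J$ is maximal in $G^1$. If it lies in some $K_i$, it must equal $K_i$. If it lies in neither, then the sparsest separator $\{\zeta\}$ of $K_1\cup K_2$ cuts it, so it must equal $K_1\cup K_2$. □

### 7.2 Hardness and inapproximability

**Theorem 15.** *For every fixed $k\ge3$, Top-$k$ is $\Sigma_3^p$-complete. Moreover, the following tasks are $\Sigma_3^p$-hard on networks with two distinct integer weights.*

1. *For fixed $0<\epsilon<1$, distinguishing $\sigma_3\le2$ from $\sigma_3>2n^{1-\epsilon}$. Here the weights are polynomially bounded.*
2. *For fixed integers $k\ge4$ and $c\ge1$, distinguishing $\sigma_k\le1$ from $\sigma_k>2^{n^c}$.*

*Proof.* By Proposition 4, it suffices to prove the two numbered statements.

For the first, let $e=\lceil4/\epsilon\rceil$ and $m=L=N^e$. Then $n\le4N^{e+1}$, so
$$2n^{1-\epsilon}\le8N^{e-3}<N^{e-1}=L/N.$$
If $\Phi$ is true, Lemma 14 gives $\sigma_3\ge L/N$. If $\Phi$ is false, $K_1$ and $K_2$ are the only maximal clusters of strength above 2.

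For the second, let $m=2$, and add $k-4$ new components, each a single edge of weight $L+1$. Let $n$ now count all nodes, and put $L=2n\cdot2^{n^c}$.

The new edges are maximal clusters. Each of the clusters $K_1$, $K_2$, $K_1\cup K_2$, and each winning cluster, is maximal in the old network at a threshold where it is connected. It stays maximal there, because a superset containing a new node is disconnected, and its only sparsest separator is empty. Conversely, any maximal cluster of positive strength, other than a new edge, lies in the old network and was maximal in it.

Thus, if $\Phi$ is true, at least $k$ maximal clusters have strength at least $L/n>2^{n^c}$. If $\Phi$ is false, at most $k-1$ have strength above 1. □

A $\Sigma_2^p$ oracle suffices to find sparsest separators, compute strengths, and test maximality. Even this does not help. The assumption in the next statement holds unless the polynomial hierarchy collapses.

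**Corollary 16.** *Assume $\Sigma_3^p\ne\mathrm{P}^{\Sigma_2^p}$. No deterministic polynomial-time algorithm with a $\Sigma_2^p$ oracle achieves any of the following on all weighted networks, for fixed $\epsilon>0$, $c$, and $k$:*

1. *an $n^{1-\epsilon}$-approximation for $k=3$;*
2. *a $2^{n^c}$-approximation for $k\ge4$;*
3. *for $k\ge3$, a list of clusters that includes three maximal clusters of strength at least $\sigma_k$.*

*Proof.* In the first two cases, run the algorithm on the corresponding network of Theorem 15. If $\Phi$ is true, the output consists of three maximal clusters of strength above 2, or of $k$ maximal clusters of strength above 1. One of them must be winning.

In the third case, add $k$ unused $x$-variables to $\Phi$, and use the first network of Theorem 15 with $\epsilon=1/2$. If $\Phi$ is true, at least $2^k$ winning clusters have strength above 2. Hence $\sigma_k>2$, and again the list includes a winning cluster.

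The oracle can recognize winning clusters, and there are none when $\Phi$ is false. So in each case we decide $\Phi$ in $\mathrm{P}^{\Sigma_2^p}$. □

The third statement allows the list to contain any number of wrong entries. Together with Theorem 6, it shows that $2/k$ is the best recall among the top $k$ that can be guaranteed.

### 7.3 Variants of maximality

Two variants of maximality are proposed in [1]. The first asks for maximality throughout an interval $[T_1,T_2]$ with $T_2\ge(1+\delta)T_1$, for a fixed margin $\delta$. Our lower bounds are unaffected once $L>\delta$, because $G^T$ is constant on $[0,1)$ and on $[1,L+1)$.

The second, *$\alpha$-maximality*, lets any separator whose sparsity is within a factor $1+\alpha$ of the optimum witness subsumption. For this variant we prove only NP-hardness.

**Proposition 17.** *For every $\alpha\ge0$, the two tasks of Theorem 15 are NP-hard under $\alpha$-maximality.*

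*Proof.* Given a CNF formula with at least one clause, let $H$ consist of the blocks $\Lambda_\ell$ for all literals, the blocks $M$ and $M'$, and one node per clause. Join opposite blocks completely, and join each clause node to the blocks of its literals. Let $U$ be the union of the blocks.

As in Lemma 11, an admissible $C\subseteq U$ consists of one block from each opposite pair. Hence $\Delta=0$, and by Lemma 9 every clause node has a neighbor in $C$. So $C$ encodes a satisfying assignment. Conversely, if $C$ encodes a satisfying assignment, then $Z\cup C$ is a maximal clique of $\mathrm{Pad}(H)$.

Take these cliques as the winning clusters, and omit the $u_i$ from $U_1$. The proofs of Lemma 14 and Theorem 15 then give the claim for $\alpha=0$.

Increasing $\alpha$ creates no new maximal clusters. It preserves maximal cliques, which no separator cuts. It also preserves components, whose proper supersets have optimum sparsity 0. Here every maximal cluster of strength above 1 is of one of these two kinds at some threshold, so the gaps persist. □

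## 8 Lower bounds for unweighted networks

Without $x$-variables, our construction has few maximal clusters. The difficulty of listing them therefore cannot be blamed on the length of the output.

**Theorem 18.** *Testing a given cluster for maximality is $\Pi_2^p$-complete, even in unweighted networks with $O(n^4)$ maximal clusters. Hence, unless $\Pi_2^p=\mathrm{P}^{\mathrm{NP}}$, no deterministic algorithm with an NP oracle lists exactly the maximal clusters of every unweighted network in time polynomial in the input and output lengths.*

*Proof.* Take $r=0$ and $m=2$, and fix an assignment set $C_0$. By Lemmas 8 and 13, $Z\cup C_0$ is maximal in $\mathrm{Pad}(H)$ if and only if $\forall y\,\exists z\,\varphi$ holds. Together with Proposition 4, this proves completeness.

We now count the admissible sets $C\ne X$. Since $r=0$, both $P$ and $Y$ are independent in $H$, and each node of $P$ misses exactly three nodes of $Y$. By Lemma 9, $H[C]$ has no 4-cycle. So if $|C\cap P|\ge2$, then $|C\cap Y|\le7$. Thus $C$ meets one of $P$ and $Y$ in at most seven nodes. Call this set $I$, and call the other $I'$.

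There are $O(|X|^7)$ choices for $C\cap I$. The nodes of $Q_1$ have identical neighborhoods, as do those of $Q\setminus Q_1$, so Lemma 9 leaves at most four choices for $C\cap Q$. Only 28 nodes lie outside $P\cup Q\cup Y$. Finally, since $I'$ is independent, Lemma 9 determines $C\cap I'$ from $C\setminus I'$ and $\Delta$. The total is $O(|X|^8)$, which is $O(n^4)$ because $n=\Theta(|X|^2)$.

A listing algorithm as in the statement would therefore halt in polynomial time on these networks. Searching its output for $Z\cup C_0$ would decide a $\Pi_2^p$-complete problem. □

## 9 Conclusions

We showed that, under the standard maximality criterion, the complexity of ranking the clusters of a weighted network jumps from polynomial time at rank two to $\Sigma_3^p$-completeness at rank three. Unless the polynomial hierarchy collapses, better separator routines cannot give C-Rank an efficiently generated candidate list that always contains the top three clusters. Nor can they give it an efficient exact maximality test.

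Our hard instances are dense, and say nothing about sparse or typical mailbox networks. The approximation bounds also depend on the requirement that the returned clusters be maximal. For fixed $\alpha>0$ we proved NP-hardness, and the exact complexity of that variant remains open.
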